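# Worst-case sparsity of ℓ₁-relaxed-greedy identification and limits of its improvement

Claude

*Autonomous unpublished manuscript*

Abstract— **A sparse model can be identified by minimizing the ℓ₁ norm of its coefficients under an error bound, sorting the coefficients, and refitting the shortest leading group that meets the bound. In this paper, the worst case of this ℓ₁-relaxed-greedy algorithm is determined. Let $k$ be the number of terms of a sparsest model meeting the same bound. If the regression matrix has full column rank and its Gram matrix has condition number $\kappa$, the algorithm returns at most $\lceil\kappa k\rceil$ terms, whatever the data. This number is attained for every $k\ge2$ and $\kappa>1$. Under the Small-Set Expansion Hypothesis, guaranteeing any constant factor below $\kappa$ is NP-hard. For matrices of any rank, at most $s$ terms are returned whenever $s\ge\frac43\kappa_{2s}k$, where $\kappa_{2s}$ is the restricted condition number of order $2s$. The situation changes if only the minimum singular value $\sigma\in(0,1)$ of a normalized full-column-rank matrix is controlled. The output size then has no bound in terms of $k$ and $\sigma$. Even the best selection from the support of the ℓ₁ solution needs $C(\sigma)k^2+O(k)$ terms in the worst case, with an explicit constant $C(\sigma)$.**

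## I. Introduction

Sparse identification looks for a combination of few basis functions that fits a data set within a given tolerance. Finding the minimum number $k$ of functions is NP-hard [3], and approximating it is also hard for general regression matrices [4].

Novara [1] proposed an algorithm that solves one ℓ₁ problem, ranks the basis functions by coefficient size, and includes them in this order until a least-squares fit meets the tolerance. Building on [2], he gave a test for the result to be sparsest and a bound on its number of excess terms. Both use the residual and the minimum singular value of the regression matrix. The bound becomes trivial when the coefficients are small compared with the residual correlations. It is thus natural to ask how large the excess can really be, and how much another algorithm could gain.

Essentially the same procedure appears in statistics as least squares after fitness-thresholded Lasso [5]. Its sparsity has been bounded up to constants under assumptions on the noise and the penalty level [5], [6].

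For arbitrary data, the known guarantees concern other algorithms. Forward selection is analyzed in [3], with a logarithmic loss and a halved tolerance in the benchmark. Repeated ℓ₁ problems inherit the guarantees of a greedy method [9]. Sparsity linear in a restricted condition number $\kappa$ is obtained in [7], [8] by specially designed iterations. In terms of $\kappa$ alone, the best factor known to the author is $2\kappa-1$, which Liu and Barber [7] prove optimal within their class of thresholding iterations. The eigenvalue bounds of [10] concern the number of zero coefficients. On the negative side, Lin, Mirrokni and Woodruff [11] exclude factors $O(\kappa^{1-\gamma})$, for every $\gamma>0$, under a form of the Small-Set Expansion Hypothesis.

In this paper, the worst-case output size of the ℓ₁-relaxed-greedy algorithm is shown to be exactly $\lceil\kappa k\rceil$, for full column rank and $k\ge2$. No noise model is used and the tolerance is not enlarged. With the restricted condition number of [7], the factor $\frac43\kappa$ is obtained.

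An optimality analysis follows. Under the Small-Set Expansion Hypothesis, improving the factor $\kappa$ is shown to be NP-hard. When only the minimum singular value is controlled, every method that selects from the ℓ₁ support is shown, unconditionally, to need a number of terms quadratic in $k$ in the worst case. A selection rule matching this bound up to $k$ terms is provided.

Finally, an example shows that ranking by coefficient size can be arbitrarily worse than this rule.

## II. Notation and basic notions

The support of a vector $a$ is $\operatorname{supp}(a)$, and its cardinality is $\|a\|_0$. The vector is $r$-sparse if $\|a\|_0\le r$. The Euclidean norm is written $\|\cdot\|$. The coordinate vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $\mathbf 1_S$ is the indicator of a set $S$.

A matrix $\Phi$ is *normalized* if its columns have unit norm. If $\Phi$ has full column rank, $\underline\sigma(\Phi)$ and $\overline\sigma(\Phi)$ denote its extreme singular values, and

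$$\kappa(\Phi)\doteq\overline\sigma^2(\Phi)/\underline\sigma^2(\Phi).$$

For any $\Phi$, let $\alpha_r,\beta_r$ be the best constants such that

$$\alpha_r\|v\|^2\le\|\Phi v\|^2\le\beta_r\|v\|^2\quad\text{for all $r$-sparse }v. \tag{1}$$

If $\alpha_r>0$, the *restricted condition number* is $\kappa_r\doteq\beta_r/\alpha_r$.

## III. Problem formulation

Consider data $\{\widetilde x_l,\widetilde y_l\}_{l=1}^L$ and basis functions $\phi_1,\dots,\phi_n$. Set $y=(\widetilde y_1,\dots,\widetilde y_L)$ and $\Phi_{li}=\phi_i(\widetilde x_l)$. By interpolation, every real matrix arises in this way.

A vector $b$ is *feasible* if $\|y-\Phi b\|\le\varepsilon$. It is assumed that a feasible vector exists and that $\varepsilon<\|y\|$. Let $a^0$ be a sparsest feasible vector, and let

$$K\doteq\operatorname{supp}(a^0),\qquad k\doteq\|a^0\|_0\ge1.$$

*Algorithm 1:*

1) Compute a feasible vector $a^1$ of minimum ℓ₁ norm.
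2) Order the indices by decreasing $|a^1_i|$, breaking ties arbitrarily. Let $A_j$ contain the first $j$ indices.
3) For $j=1,2,\dots$, compute a least-squares fit supported in $A_j$. Return the first feasible fit $a^*$. ■

The pseudo-code of [1] begins the scan in Step 3 at a data-dependent length. All statements below refer to the version above, which finds the shortest feasible group. Note that $\operatorname{supp}(a^*)\subseteq\operatorname{supp}(a^1)$.

*Problem 1:* Given $k$ and spectral bounds on $\Phi$, determine

(i) the largest possible value of $\|a^*\|_0$;

(ii) how far this value can be reduced by changing Steps 2 and 3, or the whole algorithm. ■

The minimum *non-zero* singular value, used in [1], is not suitable when $\Phi$ is rank deficient. Take $\varepsilon=0$, $y=(1,1,1)$, and the columns $e_1,e_2,e_3,v_+,v_-$, where $v_\pm=y/4\pm\sqrt{13/32}\,(1,-1,0)$. Summing the three equations $\Phi b=y$ shows that $a^*=a^1=(1,1,1,0,0)$. All feasible residuals vanish, so condition (12) of [1] holds. However, $y=2v_++2v_-$ is a sparser representation. For this reason, either full column rank or (1) is used below.

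## IV. Worst-case sparsity of the ℓ₁-relaxed-greedy algorithm

Let $t_1\ge\dots\ge t_n$ be the sorted magnitudes of the elements of $a^1$. Define

$$g\doteq\Phi^T(y-\Phi a^1),\qquad\lambda\doteq\|g\|_\infty,\qquad\Delta(b)\doteq\|y-\Phi b\|^2-\varepsilon^2 .$$

Thus $b$ is feasible if and only if $\Delta(b)\le0$. The first lemma collects standard optimality conditions.

*Lemma 1:* (i) We have $g_i=\lambda\operatorname{sign}(a_i^1)$ on $\operatorname{supp}(a^1)$, and

$$\Delta(b)=\|\Phi(b-a^1)\|^2-2g^T(b-a^1). \tag{2}$$

If $\Phi$ has full column rank, $a^1$ is unique.

(ii) Let $G$ be positive definite and let $a\ne0$ have non-negative elements. There are data with $\Phi^T\Phi=G$, $a^1=a$ and $g=\mathbf 1$.

**Proof.** (i) The constraint is active at every ℓ₁ minimizer, since otherwise the minimizer could be scaled down. This gives (2). It also gives uniqueness for full column rank, because the midpoint of two minimizers would be strictly feasible.

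If a strictly feasible vector exists, the Karush–Kuhn–Tucker conditions make a positive multiple of $g$ a subgradient of $\|\cdot\|_1$ at $a^1\ne0$. Otherwise $a^1$ is a least-squares solution and $g=0$. The claim on $g$ holds in both cases.

(ii) Take $\Phi=G^{1/2}$, $y=\Phi a+\Phi^{-1}\mathbf 1$ and $\varepsilon=\|\Phi^{-1}\mathbf 1\|$. Then $a$ is feasible. Every other feasible $b$ satisfies $2\,\mathbf 1^T(b-a)\ge\|\Phi(b-a)\|^2>0$, so that $\|b\|_1>\|a\|_1$. ■

The vector $a^1$ may be dense, but its tail is controlled by $k$.

*Lemma 2:* If $\Phi^T\Phi\succeq\alpha I$ with $\alpha>0$, then

$$R\doteq\sum_{i>k}\left(2\lambda t_i+\alpha t_i^2\right)\le\frac{k\lambda^2}{\alpha}. \tag{3}$$

**Proof.** Let $h=a^0-a^1$. By (2),

$$0\ge\Delta(a^0)\ge\sum_i(\alpha h_i^2-2g_ih_i).$$

Each term with $i\in K$ is at least $-\lambda^2/\alpha$. Each term with $i\notin K$ equals $\alpha|a_i^1|^2+2\lambda|a_i^1|$, and these $n-k$ terms sum to at least $R$. ■

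The following theorem solves Problem 1(i) in terms of the condition number.

*Theorem 1:* Let $\Phi$ have full column rank and let $\kappa=\kappa(\Phi)$. Then

$$\|a^*\|_0\le\lceil\kappa k\rceil . \tag{4}$$

For every integer $k\ge2$ and every $\kappa>1$, equality holds for some data with $\Phi$ normalized.

**Proof.** *Upper bound.* Put $\alpha=\underline\sigma^2(\Phi)$, $\beta=\overline\sigma^2(\Phi)$ and $s=\lceil\kappa k\rceil$. It suffices to find a feasible vector supported in $A_s$. If $s\ge n$ or $t_{s+1}=0$, the vector $a^1$ serves. Otherwise $|g_i|=\lambda$ on $A_s$. Define

$$b_i=a_i^1+g_i/\beta\ \ (i\in A_s),\qquad b_i=0\ \ (i\notin A_s). \tag{5}$$

By (2),

$$\Delta(b)\le-\frac{s\lambda^2}{\beta}+\sum_{i>s}(2\lambda t_i+\beta t_i^2). \tag{6}$$

Let $T=\sum_{i>s}t_i$. Lemma 2 implies $T\le k\lambda/\alpha$. Since $s\ge\kappa k$,

$$(\beta-\alpha)\sum_{i>s}t_i^2\le(\beta-\alpha)t_sT\le(\kappa-1)k\lambda t_s\le\sum_{k<i\le s}2\lambda t_i . \tag{7}$$

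Hence the sum in (6) is at most $R$, and

$$\Delta(b)\le\lambda^2\left(k/\alpha-s/\beta\right)\le0.$$

*Equality.* Now put $s=\lceil\kappa k\rceil-1$, so that $k\le s<\kappa k$. Define $\alpha,\beta,\mu$ by

$$\beta=\kappa\alpha,\qquad\alpha+(k-1)\beta=k,\qquad\beta+(s-1)\mu=s .$$

Then $\beta>1$ and

$$\alpha=1-(k-1)(\beta-1)\le1-\frac{\beta-1}{s-1}=\mu<1.$$

Let $G$ be block diagonal, with three blocks:

- Block $J$ has size $k$, eigenvalue $\alpha$ on $\mathbf 1$, and eigenvalue $\beta$ on $\mathbf 1^\perp$.
- Block $A$ has size $s$, eigenvalue $\beta$ on $\mathbf 1$, and eigenvalue $\mu$ on $\mathbf 1^\perp$.
- Block $B$ is the identity of size $N$.

This matrix has unit diagonal and condition number $\kappa$. Choose $T$ with $s/\beta<2T<k/\alpha$, and apply Lemma 1(ii) to

$$a=(2T/N)\mathbf 1_A+(T/N)\mathbf 1_B .$$

By (2), $\Delta(\mathbf 1_J/\alpha)=-k/\alpha+2T+O(1/N)$. A feasible $k$-sparse vector therefore exists for large $N$.

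On the other hand, $A_s=A$, and the minimum of $\Delta$ over vectors supported in $A$ is $-s/\beta+2T+T^2/N>0$. The scan thus goes beyond $j=s$. If a feasible $(k-1)$-sparse vector existed, the first part of the proof would stop it by $j=\lceil\kappa(k-1)\rceil\le s$. Hence $\|a^0\|_0=k$, and the scan stops at $j=s+1$.

The fit equals $a_i+1/\beta$ on $A$ and $a_i+1$ at the selected index of $B$. It has $s+1=\lceil\kappa k\rceil$ non-zero elements. ■

Theorem 1 bounds the excess $N_e\doteq\|a^*\|_0-k$ studied in [1], with no condition on the residual or on the coefficient sizes:

$$N_e<\left(1-\frac1\kappa\right)\|a^*\|_0+\frac1\kappa .$$

For redundant sets of basis functions, (1) cannot be applied directly, since $a^1$ need not be sparse. Its tail is therefore sampled, following Maurey's empirical method [13] and its use for restricted eigenvalues [14]. The sampling variance enters the lower and upper estimates with opposite signs, which keeps the loss small.

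*Theorem 2:* Let $\Phi$ have any rank. Let $s,p$ be positive integers, let $r\ge\max\{s+k+p,\,2p\}$, and suppose $\alpha_r>0$. If

$$\gamma\doteq\frac{(\kappa_r-1)k}{p}\le1\qquad\text{and}\qquad s\ge\frac{2\kappa_rk}{1+\sqrt{1-\gamma}}, \tag{8}$$

then $\|a^*\|_0\le s$. In particular, $\|a^*\|_0\le s$ whenever $s\ge\frac43\kappa_{2s}k$.

**Proof.** Write $\alpha,\beta,\kappa$ for $\alpha_r,\beta_r,\kappa_r$, and note that $s\ge\kappa k$. Let $z$ be the part of $a^1$ outside $A_s$, and let $T=\|z\|_1$. As before, we may assume $s<n$ and $T>0$.

*Sampling the tail.* Draw $i_1,\dots,i_p$ independently with probabilities $|z_i|/T$, and set

$$v=\frac Tp\sum_{l=1}^p\operatorname{sign}(z_{i_l})e_{i_l},\qquad V_0=\mathbb E\|v-z\|^2,\qquad V_1=\mathbb E\|\Phi(v-z)\|^2 .$$

Then $\mathbb Ev=z$ and $V_0\le T^2/p$. For an independent copy $v'$, the vector $v-v'$ is $2p$-sparse. Hence $V_1=\frac12\mathbb E\|\Phi(v-v')\|^2$ lies between $\alpha V_0$ and $\beta V_0$. The numbers $E_1=V_1-\alpha V_0$ and $E_2=\beta V_0-V_1$ are thus non-negative, and

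$$E_1+E_2\le(\beta-\alpha)T^2/p=\gamma\alpha T^2/k . \tag{9}$$

If $u$ is $(s+k)$-sparse, then $u-v$ is $r$-sparse. Applying (1) and taking expectations gives

$$\alpha\|u-z\|^2-E_1\le\|\Phi(u-z)\|^2\le\beta\|u-z\|^2+E_2 . \tag{10}$$

Both $h=a^0-a^1$ and $b-a^1$, with $b$ as in (5), have the form $u-z$. In particular, the proof of Lemma 2 now gives

$$2\lambda T\le R\le k\lambda^2/\alpha+E_1 . \tag{11}$$

*Bounding $T$.* Let $H=\sum_{i\in K}|h_i|$ and $T'=\sum_{i\notin K}|a_i^1|\ge T$. From $\|a^1\|_1\le\|a^0\|_1$ it follows that $H\ge T'$. By (2), (10) and $T'>0$,

$$0\ge\Delta(a^0)>\alpha H^2/k-2\lambda H+2\lambda T'-E_1 .$$

Suppose $T'\ge k\lambda/\alpha$. The right side is then increasing for $H\ge T'$, so it is at least $\alpha T'^2/k-E_1$. This is non-negative by (9), a contradiction.

Hence $\lambda>0$ and $\tau\doteq\alpha T/(k\lambda)<1$. By (9) and (11), $2\tau\le1+\gamma\tau^2$. Together with $\tau<1$, this implies

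$$\tau\le\tau_0\doteq\frac1{1+\sqrt{1-\gamma}},\qquad\text{where }1+\gamma\tau_0^2=2\tau_0 .$$

*Feasibility.* Inequality (7) holds, because $T<k\lambda/\alpha$ and $s\ge\kappa k$. By (10), inequality (6) holds with $E_2$ added to its right side. Therefore

$$\Delta(b)\le-\frac{s\lambda^2}\beta+\frac{k\lambda^2}\alpha+E_1+E_2\le\lambda^2\left(\frac{2\tau_0k}{\alpha}-\frac s\beta\right)\le0 .$$

For the last claim, take $r=2s$ and $p=s-k$. If $s\ge\frac43\kappa_{2s}k$, then $\gamma\le\frac34$ and (8) holds. ■

The condition in [7] is $s>(2\kappa_{2s}-1)k$, and the target error is reached there in the limit of the iterations. For least squares, Theorem 2 gives a smaller factor whenever $\kappa_{2s}>3/2$.

## V. Optimality analysis and limits of ℓ₁ basis function selection

Section IV describes what Algorithm 1 achieves. In this section, Problem 1(ii) is addressed, first for arbitrary polynomial-time algorithms and then for those that keep Step 1.

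The following unproved hypothesis of Raghavendra and Steurer [12] is used only in Theorem 3. Let $W$ be the adjacency matrix of a regular graph on $\nu$ vertices, scaled to have unit row sums.

*Small-Set Expansion Hypothesis:* For every $\eta>0$ there is $\delta\in(0,1)$ such that, with $\nu_0=\delta\nu$, it is NP-hard to distinguish the following cases.

(Y) Some set $X$ of size $\nu_0$ has $\mathbf 1_X^TW\mathbf 1_X\ge(1-\eta)\nu_0$.

(N) Every set $X$ of size $\nu_0$ has $\mathbf 1_X^TW\mathbf 1_X\le\eta\nu_0$.

The idea of reducing from this problem is due to [15] for restricted isometry constants and to [11] for sparse least squares. The next result sharpens the exponent barrier stated in [11] to the exact constant, for each fixed value of the unrestricted condition number.

*Theorem 3:* Assume the Small-Set Expansion Hypothesis and fix $1\le c<\kappa$. Given an integer $m$ and rational data, with $\Phi$ normalized, of full column rank and satisfying $\kappa(\Phi)\le\kappa$, it is NP-hard to distinguish $\|a^0\|_0\le m$ from $\|a^0\|_0>cm$.

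**Proof.** Fix a rational $\alpha\in(1/\kappa,1/c)$ and let $C=\lceil c\rceil$. Choose a large integer $D$ and a small $\eta\in(0,1)$ such that $(1+1/D)/\alpha\le\kappa$ and

$$c_N\doteq c+9C^2\eta^{1/3}/\alpha<c_Y\doteq(\alpha+2\eta+1/D)^{-1}.$$

*Construction.* Take a graph instance, with $\nu_0\ge2$ without loss of generality. Replace each vertex by $D$ copies and set

$$m=D\nu_0,\qquad P=W^2\otimes(\mathbf 1\mathbf 1^T/D),$$

$$G_0=I-(1-\alpha)P,\qquad G=G_0+(1-\alpha)\operatorname{diag}(P).$$

We have $0\preceq P\preceq I$ and $0\le P_{ii}\le1/D$. Thus $G$ has unit diagonal and $\alpha I\preceq G_0\preceq G\preceq(1+1/D)I$. Since $P$ has unit row sums,

$$G=\sum_i\big(\alpha+(1-\alpha)P_{ii}\big)e_ie_i^T+(1-\alpha)\sum_{i<j}P_{ij}(e_i-e_j)(e_i-e_j)^T .$$

Each positive rational weight $u/v=uv/v^2$ is a sum of $O(\log(2uv))$ rational squares, by the binary expansion of $uv$. A rational $\Phi$ with $\Phi^T\Phi=G$ can therefore be built in polynomial time.

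Let $y=\Phi G^{-1}\mathbf 1$. The least squared residual on a support $S$ is $\|y\|^2-\Gamma(S)$, where

$$\Gamma(S)=\mathbf 1^T(G_{SS})^{-1}\mathbf 1\ge|S|^2/(\mathbf 1_S^TG\mathbf 1_S).$$

Taking all indices gives $\|y\|^2\ge D\nu/(\alpha+1/D)>c_Ym$. We can thus choose a rational $\varepsilon>0$ with

$$c_Nm<\|y\|^2-\varepsilon^2<c_Ym.$$

*Case (Y).* Let $S$ contain all copies of the vertices of $X$. By the Cauchy–Schwarz inequality,

$$\mathbf 1_S^TP\mathbf 1_S=D\|W\mathbf 1_X\|^2\ge(1-2\eta)m.$$

Hence $\mathbf 1_S^TG\mathbf 1_S\le m/c_Y$ and $\Gamma(S)\ge c_Ym$. A feasible $m$-sparse vector exists.

*Case (N).* For $\ell\ge1$, every vertex set $Z$ with $|Z|\le\ell\nu_0$ satisfies

$$\mathbf 1_Z^TW\mathbf 1_Z\le2\ell^2\eta\nu_0 . \tag{12}$$

If $|Z|\le\nu_0$, this follows by enlarging $Z$. Otherwise, average over the subsets of $Z$ of size $\nu_0$. Each pair of vertices is retained with probability at least $1/(2\ell^2)$.

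Now let $|X|\le C\nu_0$ and $\theta=\eta^{1/3}$. The elements of $W\mathbf 1_X$ lie in $[0,1]$ and sum to $|X|$. The set $U$ where they exceed $\theta$ has size at most $C\nu_0/\theta$. Applying (12) to $U\cup X$ gives

$$\|W\mathbf 1_X\|^2\le\theta C\nu_0+\mathbf 1_U^TW\mathbf 1_X\le9C^2\eta^{1/3}\nu_0 .$$

By convexity, the same bound holds for $\|Wx\|^2$ whenever $x\in[0,1]^\nu$ and $\mathbf 1^Tx\le C\nu_0$.

Let $|S|\le cm$, and let $x_i$ be the fraction of the copies of vertex $i$ that lie in $S$. Then $\mathbf 1_S^TP\mathbf 1_S=D\|Wx\|^2\le9C^2\eta^{1/3}m$. For $t\in[0,1]$, convexity gives

$$\big(1-(1-\alpha)t\big)^{-1}\le1+(1/\alpha-1)t.$$

Apply this to the eigenvalues of $P_{SS}$ and use $G\succeq G_0$. It follows that

$$\Gamma(S)\le|S|+\alpha^{-1}\mathbf 1_S^TP\mathbf 1_S\le c_Nm .$$

Hence $S$ supports no feasible vector. ■

Under the hypothesis, and unless P = NP, no polynomial-time method can therefore replace $\kappa$ in (4) by a smaller constant.

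The test of [1], however, involves $\underline\sigma(\Phi)$ and not $\overline\sigma(\Phi)$. The next theorem determines what Step 1 allows under this weaker information. Define

$$m^1\doteq\min\{\|b\|_0:\ b\text{ feasible},\ \operatorname{supp}(b)\subseteq\operatorname{supp}(a^1)\}.$$

This is the result of replacing Steps 2 and 3 by an exhaustive search of the ℓ₁ support. For $\sigma\in(0,1)$, define also

$$T_0\doteq\frac{k}{2\sigma^2},\qquad M(k,\sigma)\doteq\max_{0\le x\le1-\sigma^2}(1-x)\left(xT_0^2+2T_0\right).$$

*Theorem 4:* Consider normalized matrices of full column rank with $\underline\sigma(\Phi)\ge\sigma$, where $0<\sigma<1$.

(i) For all data, $m^1\le k+\lceil M(k,\sigma)\rceil$. A feasible vector within this bound, supported in $\operatorname{supp}(a^1)$, can be computed from $a^1$ in polynomially many arithmetic operations.

(ii) For every $k\ge2$, there are data with $\|a^0\|_0=k$ and $m^1\ge\lceil M(k,\sigma)\rceil$.

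**Proof.** Put $\alpha=\sigma^2$ and $M=M(k,\sigma)$. Both parts use the following identity, valid for $\omega,c\ge0$ with $\omega+c>0$:

$$\min_t\left\{-2\lambda t+\omega t^2+c(T+t)^2\right\}=\frac{c(\omega T^2+2\lambda T)-\lambda^2}{\omega+c}. \tag{13}$$

(i) Let $z$ be the part of $a^1$ outside $A_k$, and let $T=\|z\|_1$. If $T=0$, take $a^1$. Otherwise $\lambda>0$, by Lemma 2. Set $\omega=\|\Phi z\|^2/T^2\in(0,1]$. Draw $i_1,\dots,i_p$ independently with probabilities $|z_i|/T$, and let

$$b=a^1-z+\frac{T+t}{p}\sum_{l=1}^p\operatorname{sign}(z_{i_l})e_{i_l}.$$

For every draw, $g^T(b-a^1)=\lambda t$. Since the columns have unit norm,

$$\mathbb E\,\Delta(b)=-2\lambda t+\omega t^2+\frac{1-\omega}{p}(T+t)^2 .$$

By (13), the best $t$ makes this expectation non-positive as soon as

$$p\ge(1-\omega)(\omega T^2+2\lambda T)/\lambda^2 . \tag{14}$$

The matrix $\Phi^T\Phi-\alpha I$ is positive semidefinite with diagonal $1-\alpha$. Its elements are thus at most $1-\alpha$ in magnitude, and

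$$\omega T^2=\alpha\|z\|^2+xT^2\quad\text{for some }x\in[0,1-\alpha],\ x\le\omega .$$

Lemma 2 gives $\alpha\|z\|^2+2\lambda T\le2T_0\lambda^2$, and in particular $T\le T_0\lambda$. The right side of (14) is therefore at most $(1-x)(xT_0^2+2T_0)\le M$. With $p=\lceil M\rceil$, some draw is feasible.

To find one, fix the indices one at a time, each minimizing the conditional expectation of $\Delta(b)$. This expectation is an explicit quadratic expression. Since $k$ is unknown, try all values of $k$ and $p$ up to $n$, and keep the sparsest feasible vector among the results and $a^1$.

(ii) Let $x$ attain the maximum defining $M$. Take orthonormal vectors $u,f_1,\dots,f_k,d_1,\dots,d_N$. Take also unit vectors $w_1,\dots,w_k$, orthogonal to these, with $\sum_jw_j=0$. This is possible because $k\ge2$. Form $\Phi$ from two sets of columns:

$$\begin{aligned}
J:&\quad\tfrac12\sqrt x\,u+\sqrt\alpha\,f_j+\sqrt{1-\alpha-x/4}\;w_j,&&j=1,\dots,k,\\
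B:&\quad\sqrt x\,u+\sqrt{1-x}\;d_i,&&i=1,\dots,N .
\end{aligned}$$

All columns have unit norm. Each has a component of squared norm at least $\alpha$ orthogonal to all other columns, along $f_j$ or $d_i$. These components are mutually orthogonal, so $\Phi^T\Phi\succeq\alpha I$.

For $0<T<T_0$, apply Lemma 1(ii) to this Gram matrix and $a=(T/N)\mathbf 1_B$. Then $\operatorname{supp}(a^1)=B$ and $\lambda=1$.

For $b=(2T/k)\mathbf 1_J$, the components of $\Phi(b-a)$ along $u$ and the $w_j$ vanish. Hence

$$\Delta(b)=2T(T/T_0-1)+(1-x)T^2/N,$$

which is negative for large $N$. If also $2T>(k-1)/\alpha$, Lemma 2 excludes feasible $(k-1)$-sparse vectors for large $N$. Thus $\|a^0\|_0=k$.

Now put $p=\lceil M\rceil-1$, so that $1\le p<M$. Let $b$ be supported in $p$ indices of $B$, and write $\mathbf 1^Tb=T+t$. On these indices, the elements of $b-a$ sum to $T_N+t$, where $T_N=T(1-p/N)$. By the Cauchy–Schwarz inequality,

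$$\Delta(b)=-2t+xt^2+(1-x)\|b-a\|^2\ge-2t+xt^2+\frac{1-x}{p}(T_N+t)^2 .$$

By (13), this is positive for every $t$ if $p<(1-x)(xT_N^2+2T_N)$. Since $p<M$, the inequality holds when $T$ is close to $T_0$ and $N$ is large. Hence $m^1\ge p+1$. ■

For fixed $\sigma$, the worst case of $m^1$ is therefore $C(\sigma)k^2+O(k)$, where

$$C(\sigma)=\begin{cases}\dfrac{1-\sigma^2}{4\sigma^2},&\sigma^2\ge\frac12,\\[2mm]\dfrac1{16\sigma^4},&\sigma^2\le\frac12.\end{cases}$$

This quadratic loss is caused by Step 1, and not by the difficulty of the problem. For the same matrices, the method of [8] uses $O(k/\sigma^2)$ terms, with an arbitrarily small increase of the tolerance. The inequalities on $\Delta$ in part (ii) are strict, so the lower bound survives a sufficiently small increase of the tolerance in the selection step.

## VI. Example: Groups of correlated basis functions

This example shows that Algorithm 1 itself satisfies no bound in terms of $k$ and $\underline\sigma(\Phi)$.

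Fix $\alpha=\sigma^2\in(0,1)$ and an integer $q\ge2$. Let $p=\lceil8q\alpha/(1-\alpha)\rceil$ and $N\ge\max\{p,2\}$. Take $q$ mutually orthogonal groups $\Phi_1,\dots,\Phi_q$ of $N$ columns, each with Gram matrix $\alpha I+(1-\alpha)\mathbf 1\mathbf 1^T$. Then $n=qN$, the matrix is normalized, and $\underline\sigma(\Phi)=\sigma$. Choose $2\ge\mu_1>\dots>\mu_q\ge1$ and set

$$y=\sum_{j=1}^q\mu_j\Phi_j\mathbf 1/N,\qquad\varepsilon^2=\frac{1-\alpha}2,\qquad\rho=1-\alpha+\frac\alpha N .$$

Giving the coefficient $\mu_j/p$ to $p$ columns of each group $j$ leaves the squared residual

$$\alpha\sum_j\mu_j^2(1/p-1/N)\le4q\alpha/p\le\varepsilon^2.$$

Hence $k\le qp$, independently of $N$.

Omitting group $j$ costs at least $\mu_j^2\rho>\varepsilon^2$, so every feasible vector uses every group. By uniqueness and symmetry, $a^1$ has a constant non-zero value $c_j$ on group $j$. Lemma 1 gives $\rho(\mu_j-Nc_j)=\lambda\operatorname{sign}(c_j)$. This forces $c_j>0$ and

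$$c_j=(\mu_j-\lambda/\rho)/N .$$

Step 2 thus lists the groups one after another. Step 3 cannot stop before reaching the last group, and its fit has the coefficients $\mu_j/N\ne0$ on all earlier groups. Therefore

$$\|a^*\|_0>(1-1/q)\,n .$$

The same argument applies if Step 1 is run with any tolerance in $[0,\varepsilon]$.

For instance, let $\sigma^2=1/2$, $q=2$ and $n=10^4$. A sparsest model has at most 32 terms, while Algorithm 1 returns more than 5000. The rule of Theorem 4(i), applied to the same ℓ₁ solution, returns at most $32+289=321$. This is consistent with Theorem 1, since here $\kappa(\Phi)=5001$.

## VII. Conclusions

The worst-case sparsity of ℓ₁-relaxed-greedy identification has been analyzed for arbitrary data. Three advances over the earlier results have been obtained.

1) For full column rank and $k\ge2$, the worst case is exactly $\lceil\kappa k\rceil$. Under the Small-Set Expansion Hypothesis, any smaller constant factor is NP-hard to guarantee.

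2) For matrices of any rank, $s\ge\frac43\kappa_{2s}k$ ensures that at most $s$ terms are returned. The constant $\frac43$ is not claimed to be sharp.

3) For normalized matrices of full column rank, a bound $\sigma<1$ on the minimum singular value does not control the output of the algorithm. The best selection from the ℓ₁ support has a worst case quadratic in $k$, which has been determined up to an additive term $k$.

## References

[1] C. Novara, "Sparse identification of nonlinear functions and parametric Set Membership optimality analysis," in *Proc. American Control Conference*, 2011. Journal version: *IEEE Trans. Automatic Control*, vol. 57, no. 12, pp. 3236–3241, 2012. The comments above refer to the conference version.

[2] R. Gribonval, R. Figueras i Ventura, and P. Vandergheynst, "A simple test to check the optimality of a sparse signal approximation," *Signal Processing*, vol. 86, no. 3, pp. 496–510, 2006.

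[3] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Computing*, vol. 24, no. 2, pp. 227–234, 1995.

[4] D. Foster, H. Karloff, and J. Thaler, "Variable selection is hard," in *Proc. COLT*, 2015.

[5] A. Belloni and V. Chernozhukov, "Least squares after model selection in high-dimensional sparse models," *Bernoulli*, vol. 19, no. 2, pp. 521–547, 2013.

[6] S. Zhou, "Thresholded Lasso for high dimensional variable selection and statistical estimation," arXiv:1002.1583, 2010.

[7] H. Liu and R. F. Barber, "Between hard and soft thresholding: optimal iterative thresholding algorithms," *Information and Inference*, vol. 9, no. 4, 2020.

[8] K. Axiotis and M. Sviridenko, "Sparse convex optimization via adaptively regularized hard thresholding," *J. Machine Learning Research*, vol. 22, 2021.

[9] K. Axiotis and T. Yasuda, "Performance of ℓ₁ regularization for sparse convex optimization," arXiv:2307.07405, 2023.

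[10] D. Wei, "On two relaxations of quadratically-constrained cardinality minimization," arXiv:1210.5225, 2012.

[11] H. Lin, V. Mirrokni, and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

[12] P. Raghavendra and D. Steurer, "Graph expansion and the unique games conjecture," in *Proc. STOC*, 2010.

[13] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[14] R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probability Theory and Related Fields*, vol. 166, 2016.

[15] A. Natarajan and Y. Wu, "Computational complexity of certifying restricted isometry property," in *Proc. APPROX/RANDOM*, 2014.
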